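# A Short Proof that Decision Tree Minimization is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sieling proved that, unless P = NP, no polynomial time algorithm can convert every decision tree into an equivalent one whose size is within a constant factor of the minimum. We prove this theorem by a single reduction from vertex cover, whose analysis consists of one explicit tree and one short induction. As in the original proof, the starting point is the PCP theorem. Applied to set cover instead, the same reduction also excludes all polylogarithmic factors unless P = NP.

## 1. Introduction

A decision tree evaluates a Boolean function by reading input variables one at a time. It is a rooted binary tree whose internal nodes carry variables and whose leaves carry the values 0 or 1. An input determines a path from the root, which continues from each internal node to its 0-successor or its 1-successor according to the value of the variable there. The output is the value of the leaf reached. The size $|T|$ of a tree $T$ is its number of leaves.

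Trees for the same function can differ greatly in size, and a small tree is easier to store and to interpret. This leads to the following problem.

**MinDT**

*Instance:* A decision tree $T$ over a set of Boolean variables.
*Problem:* Find a smallest decision tree that agrees with $T$ on all inputs.

Zantema and Bodlaender [12] proved that MinDT is NP-hard and asked whether it can be approximated. Sieling [11] gave the following answer, for which we present a new proof.

**Theorem 1 (Sieling):** *Unless P = NP, there is no constant $c$ for which MinDT has a polynomial time approximation algorithm with performance ratio $c$.*

Sieling's proof has three parts. A bounded-occurrence version of satisfiability is reduced to an ordered covering problem. That problem is reduced to MinDT by an argument that rearranges arbitrary trees into a normal form. The resulting small gap is then amplified using the fact that the minimum size is multiplicative under the XOR of functions on disjoint variables.

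The closest work, and the simplest earlier approach known to us, is due to Koch, Strassle and Tan [7]. They replace the first two parts by a reduction from vertex cover. Their function tests whether the input encodes an edge of a graph, and it has $\ell$ padding variables for each vertex. For a graph with $n$ vertices, $m$ edges and vertex cover number $\tau$, a smallest tree has between $(\ell+1)(\tau+m)$ and $(\ell+1)(\tau+m)+mn$ internal nodes. Because of the summand $m$, they use graphs of bounded degree and obtain a gap only slightly above 1. An XOR lemma is still needed to reach every constant. They carry out this step in [8], in a form that also covers trees that make errors. We do not consider such trees here.

We construct, for each fixed $r$, a function whose minimum tree size lies between
$$\tau^r L \quad\text{and}\quad (\tau^r+1)L,$$
where $L$ is a number known to the reduction. Theorem 1 follows at once. The main point is to let all edges share a single block of padding variables, which removes the summand $m$, and to treat this block as one more covering instance. One induction on the tree then accounts for the cover number, the padding and the amplification together. We need no degree bound, no normal form and no XOR lemma.

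Several ingredients come from earlier work. Padding is used in both [11] and [7]. From [7] we take the test for an edge, the idea of querying a cover first, and the use of the trivial cover to produce the input tree. Encoding a covering problem by making its edges positive examples and the zero vector a negative example is classical; see Haussler [6] and the history in [7, Section 2.1]. Our induction is a product argument in the spirit of Hancock, Jiang, Li and Tromp [5], who amplified the hardness of finding a small tree consistent with given examples.

Since the reduction works for arbitrary hypergraphs, it also gives a stronger result.

**Theorem 2:** *Unless P = NP, there is no constant $d$ for which MinDT has a polynomial time approximation algorithm with performance ratio $O((\log N)^d)$, where $N$ is the size of the input tree.*

Larger ratios have been excluded under the stronger assumption that NP has no quasipolynomial time algorithms; see Adler and Heeringa [1] and also [8]. We are not aware of an earlier proof of Theorem 2.

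Section 2 states the one external result used for Theorem 1. Section 3 contains the whole proof of that theorem, and Section 4 derives Theorem 2.

## 2. Preliminaries

Let $\mathrm{DT}(f)$ be the minimum size of a decision tree for $f$. An algorithm for MinDT has performance ratio $c$ if, given any tree for a function $f$, it returns a tree for $f$ of size at most $c\cdot \mathrm{DT}(f)$. We allow a variable to be queried repeatedly on a path. Such repetitions can be removed in polynomial time without increasing the size.

A hypergraph $(V,E)$ consists of a finite set $V$ of vertices and a family $E$ of nonempty subsets of $V$, called edges. It is a graph if every edge has two elements. A *cover* is a set of vertices that meets every edge, and $\tau(E)$ is the minimum size of a cover. In particular, $\tau(E)=0$ if there are no edges. We use the following promise problem.

**$g$-GapCover**

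*Instance:* A hypergraph $(V,E)$ and an integer $k\ge 1$.
*Promise:* If $\tau(E)>k$, then $\tau(E)\ge gk$.
*Problem:* Decide whether $\tau(E)\le k$.

The following is a standard consequence of the PCP theorem [2, 3]; see also [10].

**Theorem 3:** *For some constant $g>1$, the problem $g$-GapCover is NP-hard, even for graphs.*

This starting point is no stronger than that of [11], which uses the NP-hardness of distinguishing satisfiable 3-CNF formulas from those in which every assignment violates at least an $\varepsilon$-fraction of the clauses. Indeed, given $t$ clauses with three literals each, take a vertex for each occurrence of a literal. Join two occurrences if they are in the same clause or are complementary. The independence number of this graph is the maximum number of simultaneously satisfiable clauses. Hence its cover number is $2t$ in the first case and at least $(2+\varepsilon)t$ in the second.

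## 3. Nonapproximability of MinDT within Constant Factors

**Proof of Theorem 1:** Fix an integer $r\ge1$. For a hypergraph $(V,E)$ with $n$ vertices and $m$ edges, put
$$q=n(m+1)+1 \qquad\text{and}\qquad L=(n+1)^r q^r .$$
We use $r$ blocks $x=(x^1,\dots,x^r)$ of variables, each with one variable for every vertex, and a padding block $y=(y_1,\dots,y_L)$. An assignment to a block is identified with the set of positions at which it is 1, so each $x^i$ is a subset of $V$. Define
$$
f(x,y)=
\begin{cases}
0 & \text{if } x^i=\emptyset \text{ for some } i,\\
y_1\vee\dots\vee y_L & \text{if } x^i\in E \text{ for all } i,\\
1 & \text{otherwise.}
\end{cases}
$$
The first two cases exclude each other because edges are nonempty. We shall prove two bounds.

**Lemma 4:** *From a cover $C$ of $(V,E)$ one can construct a decision tree for $f$ of size at most $(|C|^r+1)L$. For fixed $r$ this takes polynomial time.*

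**Lemma 5:** *Every decision tree for $f$ has size at least $\tau(E)^rL$.*

To deduce the theorem, suppose that $A$ is a polynomial time algorithm for MinDT with a constant performance ratio $c$, which we may take to be an integer. Let $g$ be the constant of Theorem 3 and choose the constant $r$ so that
$$g^r>2c. \tag{1}$$
Given an instance $(V,E,k)$ of $g$-GapCover, construct a tree for $f$ by applying Lemma 4 to the trivial cover $C=V$. Run $A$ on this tree and let $T^*$ be the result.

If $\tau(E)\le k$, then Lemma 4, applied to a minimum cover, gives
$$|T^*|\le c\cdot\mathrm{DT}(f)\le c\,(k^r+1)L\le 2c\,k^rL.$$
Otherwise $\tau(E)\ge gk$, and Lemma 5 and (1) give
$$|T^*|\ge g^rk^rL>2c\,k^rL.$$
Thus comparing $|T^*|$ with $2c\,k^rL$ solves $g$-GapCover in polynomial time, and P = NP by Theorem 3. It remains to prove the two lemmas. □

**Proof of Lemma 4:** We first build a tree $R$ for the function $f(x,\emptyset)$. To find out whether a block $x^i$ is empty, an edge or neither, read its variables in a fixed order, stopping early if the answers rule out all sets in $E\cup\{\emptyset\}$. Every internal node of this tree lies on the path of one of these $m+1$ sets. So there are at most $n(m+1)$ internal nodes and at most $q$ leaves. Doing this for the $r$ blocks in turn determines $f(x,\emptyset)$ and gives $|R|\le q^r$.

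The tree for $f$ works as follows.

1. In each block $x^i$ in turn, query the variables indexed by $C$ until a 1 is found or $C$ is exhausted.
2. If a 1 was found in every block, query $y_1,\dots,y_L$ in order, and output 1 as soon as one of them is 1.
3. If there has been no output, run $R$.

An output in Step 2 is correct, because no $x^i$ is empty and $y_1\vee\dots\vee y_L=1$. If Step 3 is reached, then either $y=\emptyset$, or some $x^i$ is disjoint from $C$ and hence is not an edge. In both cases $f(x,y)=f(x,\emptyset)$, so $R$ gives the correct value.

Step 1 has $(|C|+1)^r$ outcomes. Exactly $|C|^r$ of them lead to the queries of Step 2, and each of these produces $L$ leaves there. In addition, each outcome leads to one copy of $R$. The size is therefore at most
$$|C|^rL+(|C|+1)^rq^r\le (|C|^r+1)L.$$
For fixed $r$, the tree can be written down from this description in polynomial time. □

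**Proof of Lemma 5:** We prove a more general statement. Consider $s\ge0$ disjoint blocks of variables and, for each $i$, a family $E_i$ of nonempty subsets of the $i$th block. Say that a tree *fits* $(E_1,\dots,E_s)$ if, on the inputs $(e_1,\dots,e_s)$ with $e_i\in E_i\cup\{\emptyset\}$ for all $i$, it outputs 1 exactly when all $e_i$ are nonempty. We claim that every such tree $T$ satisfies
$$|T|\ge\tau(E_1)\cdots\tau(E_s). \tag{2}$$
This implies the lemma. By the definition of $f$, every tree for $f$ fits $(E,\dots,E,Y)$, with $r$ copies of $E$ and $Y=\{\{1\},\dots,\{L\}\}$, and we have $\tau(Y)=L$.

We prove (2) by induction on $|T|$, for all $s$ and all families simultaneously. If $s=0$ or some family has no edges, the product is at most 1 and there is nothing to prove. Otherwise $T$ outputs both values, so its root queries a variable $v$. By symmetry, assume that $v$ belongs to the first block. Let $T_0$ and $T_1$ be the subtrees at the 0- and 1-successor of the root, and put
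$$E_1'=\{e\in E_1 \mid v\notin e\},\qquad p=\tau(E_2)\cdots\tau(E_s).$$

All inputs with $e_1\in E_1'\cup\{\emptyset\}$ enter $T_0$. Hence $T_0$ fits $(E_1',E_2,\dots,E_s)$, and by induction $|T_0|\ge\tau(E_1')\,p$. If $E_1'=E_1$, we are done.

Otherwise choose $e\in E_1$ with $v\in e$. All inputs with $e_1=e$ enter $T_1$. Fix the first block to $e$ in $T_1$, that is, replace each query to this block by the branch that $e$ selects. The resulting tree is no larger than $T_1$ and fits $(E_2,\dots,E_s)$. By induction, $|T_1|\ge p$. Since adding $v$ to a cover of $E_1'$ gives a cover of $E_1$, we conclude that
$$|T|=|T_0|+|T_1|\ge(\tau(E_1')+1)\,p\ge\tau(E_1)\,p .$$
This proves (2). □

## 4. Nonapproximability of MinDT within Polylogarithmic Factors

For Theorem 2 we change only the starting point. Dinur and Steurer [4, Corollary 1.5], using a gap reduction of Moshkovitz [9], proved that set cover is NP-hard to approximate within a logarithmic factor. Regard the sets as vertices and each element as the edge formed by the sets containing it. We need the following weak form of their result.

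**Theorem 6:** *For some constant $\gamma>0$, the problem $g$-GapCover with $g=\gamma\ln M$ is NP-hard, where $M=|V|+|E|$.*

**Proof of Theorem 2:** Suppose that $A$ runs in polynomial time and has performance ratio $O((\log N)^d)$, where we may take $d$ to be a positive integer. Apply the reduction of Section 3 with $r=d+1$ to the problem of Theorem 6.

The tree given to $A$ has size $N\le(n^r+1)L$, which is polynomial in $M$. Hence the ratio achieved on this tree is at most $c=K\lceil\log_2 M\rceil^d$ for some integer constant $K$. Since $g^r=(\gamma\ln M)^{d+1}$, inequality (1) holds whenever $M$ exceeds a suitable constant. For these instances the comparison in Section 3 decides whether $\tau(E)\le k$. The remaining hypergraphs have bounded size and are handled by exhaustive search. By Theorem 6, P = NP. □

## References

[1] Adler, M. and Heeringa, B. (2005). Approximating optimal decision trees. Technical Report 05-25, University of Massachusetts Amherst.

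[2] Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 501–555.

[3] Arora, S. and Safra, S. (1998). Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM* 45, 70–122.

[4] Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. *Proceedings of the 46th ACM Symposium on Theory of Computing*, 624–633. arXiv:1305.1979.

[5] Hancock, T., Jiang, T., Li, M. and Tromp, J. (1996). Lower bounds on learning decision lists and trees. *Information and Computation* 126, 114–122.

[6] Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* 36, 177–221.

[7] Koch, C., Strassle, C. and Tan, L.-Y. (2023). Properly learning decision trees with queries is NP-hard. *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*. arXiv:2307.04093.

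[8] Koch, C., Strassle, C. and Tan, L.-Y. (2024). Superconstant inapproximability of decision tree learning. *Proceedings of the 37th Conference on Learning Theory*, PMLR 247. arXiv:2407.01402.

[9] Moshkovitz, D. (2015). The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing* 11, 221–235.

[10] Papadimitriou, C.H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43, 425–440.

[11] Sieling, D. (2002). Minimization of decision trees is hard to approximate. *Electronic Colloquium on Computational Complexity*, Report TR02-054. Journal version: *Journal of Computer and System Sciences* 74 (2008), 394–403.

[12] Zantema, H. and Bodlaender, H.L. (2000). Finding small equivalent decision trees is hard. *International Journal of Foundations of Computer Science* 11, 343–354.
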